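\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[sort]{natbib}
\usepackage{setspace, parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\allowdisplaybreaks

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fail}{\textsc{fail}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\onehalfspacing
\title{Interruptible exact sampling and Bernoulli factory MCMC\\ on convex sets in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Portkey Bernoulli factories can be cut short without biasing a Markov chain, but for priors restricted to a convex set their efficiency can decay exponentially with the dimension. We show that this decay is avoidable. Our main result is a sampler for any convex body in $\R^n$, given by a membership oracle and concentric inner and outer balls of radii $r$ and $R$. On every execution it stops within a number of real-number operations polynomial in $n$ and $\log(R/r)$. It reports failure with probability at most $1/2$, and otherwise its output is \emph{exactly} uniform. The result extends to log-concave densities with known bounds, which may be exponentially loose. For posteriors whose intractable factor is a ratio of integrals of such functions, we obtain a reversible accept-reject step with worst-case polynomial cost that accepts at least $1-\varepsilon$ times as often as Metropolis-Hastings. With a bounded number of queries, the sampler must be allowed to fail and the acceptance probability cannot be a function of the Hastings ratio. The polynomials have high degree, so the results concern complexity rather than practice.
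\end{abstract}

\section{Introduction}
\label{sec:intro}

An accept-reject Markov chain Monte Carlo (MCMC) algorithm with proposal density $q(x,y)$ is reversible for a target $\pi$ when its acceptance probability satisfies
\begin{equation}
\label{eq:balance}
\pi(x)q(x,y)\,\alpha(x,y) = \pi(y)q(y,x)\,\alpha(y,x)\,.
\end{equation}
The two classical solutions, due to \cite{metr:1953,hast:1970} and to \cite{barker:1965}, are
\[
\alpha_{\text{MH}}(x,y) = \min\left\{1, \frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\right\}
\quad\text{and}\quad
\alpha_{\text{B}}(x,y) = \frac{\pi(y)q(y,x)}{\pi(x)q(x,y)+\pi(y)q(y,x)}\,.
\]
Neither can be evaluated if $\pi(x)$ contains a high-dimensional integral that depends on $x$. This happens, for instance, when $x$ is the hyperparameter of a prior restricted to the positive-definite matrices.

\cite{gon:2017} simulate the Barker decision in intractable models with a Bernoulli factory, the two-coin algorithm. \cite{vats:2022} observed that this factory may be abandoned part way through, with the move rejected, and \eqref{eq:balance} still holds. Their \emph{portkey} algorithms therefore have stable running times, and acceptance probabilities that depend on more than the Hastings ratio. They apply the method to constrained priors, and caution that their bounds are unlikely to scale with the dimension. Indeed, the coins they use for correlation matrices have exponentially small success probability (Section~\ref{sub:corr}). \cite{stumpf:2025} obtain polynomial expected cost for likelihoods that split into factors with efficient coins, but a constraint such as positive-definiteness supplies no such factors.

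The auxiliary variable methods of \cite{moller:2006} and \cite{murray:2006} replace the bounds by exact draws from the constrained distribution. To retain the portkey guarantee, those draws must come from a sampler that is \emph{interruptible} in the sense of \cite{fill:1998}: giving up on a long run must not bias the runs that finish. We are led to a basic question. Can one sample exactly from a convex body before a polynomial deadline?

Approximate sampling in polynomial time has been possible since \cite{dfk:1991}. It extends to log-concave densities \citep{lovasz:2007}, and the error can be controlled pointwise \citep{kook:2025}. Two general methods remove such errors on finite spaces. That of \cite{jvv:1986} meets a deadline when deterministic approximate counting is available, but for convex bodies given by an oracle this is impossible in polynomial time \citep{barany:1987}. That of \cite{gobel:2024} needs only rapid mixing and has polynomial \emph{expected} cost. It should carry over to convex bodies through the lattice walk of \cite{applegate:1991}, and we claim no novelty for polynomial expected cost as such. However, its exactness rests on a rare branch of exponential length, which cannot be abandoned without bias. To our knowledge, no exact sampler with a polynomial deadline was known for general convex bodies.

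We construct one in Theorem~\ref{thm:main}, working with exact real arithmetic and a body specified by a membership oracle together with inner and outer balls. The sampler may report failure, with any prescribed positive probability, and is exact given that it does not. It anneals a random walk that uses Barker's acceptance probability. At each temperature, a rarely used branch adds precisely the mass that the walk fails to deliver. That branch needs an unbiased estimator of the walk's error which is small on \emph{every} execution. We obtain it by reweighting a coupling whose contraction is guaranteed, step by step, by convexity along finitely many lines.

Theorem~\ref{thm:logconcave} extends the sampler to log-concave densities with known, possibly very loose, bounds. Theorem~\ref{thm:accept} then treats targets whose intractable factor is a ratio of volumes or of log-concave integrals. It gives a solution of \eqref{eq:balance} with
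\[
\alpha(x,y) \geq (1-\varepsilon)\,\alpha_{\text{MH}}(x,y)
\]
that is simulated in worst-case time polynomial in the dimension, the logarithm of the looseness of the bounds, and $1/\varepsilon$. Section~\ref{sec:examples} applies this to the two constrained models discussed by \cite{vats:2022} and to a latent Gaussian model.

\section{The two-coin algorithm and deadlines}
\label{sec:deadlines}

Suppose that, up to a common factor, $\pi(x)q(x,y) = c_xp_x$ and $\pi(y)q(y,x) = c_yp_y$, where $c_x, c_y$ are known and coins of probabilities $p_x, p_y$ can be flipped. Each loop of the two-coin algorithm selects $x$ or $y$ with odds $c_x : c_y$ and flips the corresponding coin. The first success ends the algorithm, and the move is accepted if that success came from the $p_y$ coin. The portkey version also stops and rejects with probability $1-\beta$ before each loop. By \citet[Theorem 2]{vats:2022}, it accepts with probability
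\begin{equation}
\label{eq:portkey}
\alpha_{(\beta)}(x,y) = \frac{c_yp_y}{c_xp_x + c_yp_y + \beta^{-1}(1-\beta)(c_x+c_y)}\,.
\end{equation}
If both coins have exponentially small success probability, then either the expected number of loops is exponentially large or \eqref{eq:portkey} is exponentially small.

We count costs in the usual model for exact simulation of continuous variables. One \emph{operation} is an arithmetic operation or comparison on real numbers, an evaluation of $\exp$, $\log$ or a square root, a uniform or standard normal draw, or an oracle query. Let $|\cdot|$ be the Euclidean norm and $B(u,r)$ the closed ball. A \emph{convex body} is a Borel convex set $K \subset \R^n$, presented by an oracle for the statement $u \in K$ and by $u_0, r, R$ with
\[
B(u_0,r) \subset K \subset B(u_0,R)\,, \qquad 0<r\le R\,.
\]

We say that an algorithm is an \emph{exact sampler for $\nu$ with deadline $N$ and success probability $s$} if it always stops within $N$ operations, outputs either a point or the symbol \fail, and satisfies
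\[
\Pr(\text{output} \in E) = s\,\nu(E) \quad\text{for all measurable } E\,.
\]
The value of $s>0$ need not be known. Making up to $k$ independent attempts and keeping the first success gives another exact sampler, with success probability $1-(1-s)^k$. If attempts continue until one succeeds, their number is geometric and independent of the output, so the procedure is interruptible.

Our first result shows that a deadline forces both the symbol \fail\ and the departure from the Hastings ratio made by \cite{vats:2022}. Recall that an acceptance probability of the form $\varphi(\text{Hastings ratio})$ satisfies \eqref{eq:balance} for all targets exactly when $\varphi(t) = t\varphi(1/t)$. The proof uses the polynomial method for decision trees \citep{nisan:1994}.

\begin{theorem}
\label{thm:necessary}
Fix $N$, and consider algorithms that make at most $N$ membership queries to a convex body with $B(0,1/2) \subset K \subset B(0,1)$ in $\R^2$.
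\begin{enumerate}
\item[(a)] No such algorithm is, for every $K$, an exact sampler for the uniform distribution on $K$ with success probability one.
\item[(b)] Let $\varphi:(0,\infty)\to[0,1]$ satisfy $\varphi(t) = t\varphi(1/t)$. If such an algorithm, given any $c>0$ and any $K$, outputs $1$ with probability $\varphi(c\vol K)$, then $\varphi \equiv 0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K_0$ be a regular polygon with $N+3$ sides inscribed in the unit circle. On each of $N+1$ sides erect an isosceles triangle of area $\tau\vol K_0$. For $z \in \{0,1\}^{N+1}$, let $K_z$ be the union of $K_0$ and the triangles with $z_i=1$. There is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, every $K_z$ is convex and lies between the two balls.

A query reveals at most one coordinate of $z$. Given its random draws, the algorithm is thus a decision tree of depth at most $N$, and the probability of any fixed output event is a polynomial in $z$ of degree at most $N$. If this probability equals $F(\sum_i z_i)$, then summing it against $(-1)^{\sum_i z_i}$ gives
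\begin{equation}
\label{eq:difference}
\sum_{k=0}^{N+1} (-1)^k\binom{N+1}{k}F(k) = 0\,.
\end{equation}
In (a), the output lies in $K_0$ with probability $F(k) = 1/(1+\tau k)$. The left side of \eqref{eq:difference} is then $\int_0^1(1-t^\tau)^{N+1}dt>0$, a contradiction.

In (b), \eqref{eq:difference} holds with $F(k) = \varphi(t(1+\tau k))$ for all $t>0$ and $0<\tau\le\tau_0$. Applying it to $t(1+j\tau)$ and $\tau/(1+j\tau)$ shows that all differences of order $N+1$ of the sequence $\varphi(t(1+j\tau))$, $j\ge0$, vanish. The sequence is a bounded polynomial in $j$, and so is constant. Hence $\varphi(t(1+\tau)) = \varphi(t)$ for all such $t$ and $\tau$, and $\varphi$ is constant. The only constant with $\varphi(t) = t\varphi(1/t)$ is zero.
\end{proof}

\section{Exact annealing}
\label{sec:annealing}

This section makes no use of convexity. Let $f_0 \geq f_1$ be positive integrable functions on a set $\mathsf{U}\subset\R^n$, let $\nu_0,\nu_1$ be the corresponding probability distributions, and suppose that $w = f_0/f_1$ is bounded and can be evaluated. We wish to turn one exact draw from $\nu_0$ into one exact draw from $\nu_1$. Rejection sampling does this, but its losses compound exponentially along an annealing path.

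Let $Q$ be a $\nu_1$-reversible Markov kernel. Applying $Q$ to the draw loses nothing, and yields a density proportional to $f_1\,Qw$. If $Q$ mixes well, then $Qw$ is nearly constant. Algorithm~\ref{alg:step} makes it constant by occasionally keeping the original draw, with a probability chosen to fill the deficit. A mixture of an approximate sampler and a rare correction also appears in \cite{gobel:2024}. Here the correction is never computed. It is replaced by a random variable $D_u$ such that, for some $\eta>0$ and some unknown constant $C$,
\begin{equation}
\label{eq:D}
\E D_u = C - Qw(u) \quad\text{and}\quad |D_u| \leq \eta/2 \qquad\text{for all } u\in\mathsf{U}\,.
\end{equation}

\begin{algorithm}[h]
\caption{Annealing step with input $u$}\label{alg:step}
\begin{algorithmic}[1]
\State Draw $S \sim \Bern\left(1/(1+\eta)\right)$
\If {$S = 1$}
\State output a draw from $Q(u,\cdot)$
\EndIf
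\If {$S = 0$}
\State Draw $D_u$
\State output $u$ with probability $(1/2 + D_u/\eta)/w(u)$, and otherwise output \fail
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:step}
Assume \eqref{eq:D}. If the input to Algorithm~\ref{alg:step} has law $\nu_0$, then $\Pr(\text{output}\in E) = s\,\nu_1(E)$ for all measurable $E$, where $s \geq 1/(1+\eta)$.
\end{theorem}

\begin{proof}
The probability in the last line lies in $[0,1]$ because $w\ge1$. Let $Z_0=\int f_0$. By reversibility,
\[
\int f_0(u)\,Q(u,E)\,du = \int f_1(u)\,w(u)\,Q(u,E)\,du = \int_E f_1(u)\,Qw(u)\,du\,.
\]
Adding the contributions of the two branches,
\begin{align*}
\Pr(\text{output}\in E) &= \frac{1}{(1+\eta)Z_0}\int_E f_1(u)\left\{Qw(u) + \frac{\eta}{2} + \E D_u\right\}du
= \frac{C+\eta/2}{(1+\eta)Z_0}\int_E f_1(u)\,du\,.
\end{align*}
This is a multiple of $\nu_1(E)$, and the first branch never fails.
\end{proof}

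Take $Q=P^T$ for a $\nu_1$-reversible kernel $P$, and fix $v_0\in\mathsf{U}$. If $(U_t,V_t)$ are coupled copies of $P$ started from $(u,v_0)$, then $w(V_T)-w(U_T)$ has the mean required in \eqref{eq:D}. Such coupled differences are familiar from unbiased estimation \citep{glynn:2014}. A good coupling makes the difference small on average, whereas \eqref{eq:D} requires it to be small always. We therefore sample the bad paths more often and give them small weights. This is importance sampling by a Doob transform, guided by a Lyapunov function as in rare-event simulation \citep{blanchet:2008}.

The weights must be computed exactly, which calls for a particular kind of coupling. A \emph{list coupling} of $P$ is a procedure that, given $(u,v)$, draws a random finite list of triples $(p_i,u_i,v_i)$ with $p_i\ge0$ and $\sum_i p_i=1$. We require that drawing the list and then selecting entry $i$ with probability $p_i$ gives $u_i\sim P(u,\cdot)$ and $v_i\sim P(v,\cdot)$. Suppose there are a bounded function $\rho\ge0$ and constants $0<\kappa<1$, $b>0$ such that
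\begin{equation}
\label{eq:contract}
\sum_i p_i\,\rho(u_i,v_i) \leq (1-\kappa)\rho(u,v) + \kappa b \qquad\text{for every $(u,v)$ and \emph{every} list}\,.
\end{equation}
For $0\le t\le T$, define
\[
\rho_t = (1-\kappa)^{T-t}\rho + \left\{2-(1-\kappa)^{T-t}\right\}b \;\geq\; b\,.
\]

\begin{algorithm}[h]
\caption{Weighted coupling for $D_u$}\label{alg:tilt}
\begin{algorithmic}[1]
\State Set $(U_0,V_0) = (u,v_0)$ and $\Lambda=1$
\For {$t=1,\dots,T$}
\State Draw a list $(p_i,u_i,v_i)$ from $(U_{t-1},V_{t-1})$ and set $m_t=\sum_i p_i\,\rho_t(u_i,v_i)$
\State Set $(U_t,V_t) = (u_i,v_i)$ with probability $p_i\,\rho_t(u_i,v_i)/m_t$
\State Multiply $\Lambda$ by $m_t/\rho_t(U_t,V_t)$
\EndFor
\State output $D_u = \Lambda\,\{w(V_T)-w(U_T)\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:tilt}
Assume \eqref{eq:contract}, that $(1-\kappa)^T\sup\rho\le b$, and that $|w(u)-w(v)|\le \ell\sqrt{\rho(u,v)+b}$ for all $u,v$. Then the output of Algorithm~\ref{alg:tilt} satisfies
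\[
\E D_u = P^Tw(v_0) - P^Tw(u) \quad\text{and}\quad |D_u|\le 3\ell\sqrt{b}\,.
\]
\end{theorem}

\begin{proof}
The factor in Step 5 is $p_i$ divided by the probability with which entry $i$ was selected, and that probability is positive whenever $p_i$ is. Thus $\Lambda$ is the likelihood ratio of the original coupling to the simulated one, which gives the mean.

By \eqref{eq:contract},
\begin{align*}
m_t &\le (1-\kappa)^{T-t}\{(1-\kappa)\rho(U_{t-1},V_{t-1})+\kappa b\} + \{2-(1-\kappa)^{T-t}\}b\\
&= \rho_{t-1}(U_{t-1},V_{t-1})\,.
\end{align*}
The resulting bound on $\Lambda$ telescopes. Since $\rho_0\le3b$ and $\rho_T=\rho+b$,
\[
\Lambda \le \frac{\rho_0(u,v_0)}{\rho_T(U_T,V_T)} \le \frac{3b}{\rho(U_T,V_T)+b}\,.
\]
Therefore $|D_u| \le 3\ell b/\sqrt{\rho(U_T,V_T)+b} \le 3\ell\sqrt b$.
\end{proof}

Condition \eqref{eq:contract} is stronger than contraction in expectation, since it allows no averaging over the choice of list. The next section shows that convexity provides it.

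\section{Exact sampling from convex bodies}
\label{sec:convex}

\begin{theorem}
\label{thm:main}
Let $K\subset\R^n$ be a convex body with radii $r\le R$, and let $0<\varepsilon\le1/2$. There are exact samplers for the uniform distribution on $K$, with success probability at least $1-\varepsilon$, that meet the following deadlines.
\begin{enumerate}
\item[(a)] $O\left(n^{11}(R/r)^7\log^2(2nR/r)\log(1/\varepsilon)\right)$ membership queries, and $O(n^2)$ times as many other operations. The implied constants are absolute.
\item[(b)] A number of operations polynomial in $n$, $\log(R/r)$ and $\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

We first specify the annealing path and the coupling, and then prove the theorem.

\subsection{The annealing path}

Translate and rescale so that $B(0,r)\subset K\subset B(0,1)$, and set
\begin{equation}
\label{eq:constants}
L=\left\lceil \frac{1000\,n}{r}\right\rceil,\qquad
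\delta=\frac{1}{10^5\,nL^3},\qquad
\kappa=\frac{\delta^2}{n},\qquad
b=8nL\delta,\qquad
\theta=\log\frac1\delta\,.
\end{equation}
As $L\ge1000n$, we have $1\le\theta\le\log(100L^4)\le L/10$.

The gauge $\|u\|_K=\inf\{t>0:u\in tK\}$ is convex and $(1/r)$-Lipschitz. Following \cite{applegate:1991}, we replace the constraint by a penalty. Let
\[
V(u)=2n\left(\|u\|_K-1\right)_+\,,\qquad H(u)=\left\{V(u)-L(|u|^2-1)\right\}_+\,.
\]
The function $V$ is convex and $(L/500)$-Lipschitz, and vanishes on $K$. It follows that $H(u)=0$ for $|u|\ge3/2$, that $0\le H\le1.003L$, and that $H$ is $4L$-Lipschitz. Moreover,
\begin{equation}
\label{eq:max}
L|u|^2+H(u)=\max\{V(u)+L,\;L|u|^2\}\quad\text{is convex}\,.
\end{equation}

Finitely many queries do not determine the gauge, so the algorithm uses a deterministic approximation $\tilde H$. Put $\tilde H(u)=0$ if $|u|\ge3/2$, and $\tilde H(u)=L(1-|u|^2)$ if $u\in K$. In both cases $\tilde H=H$. For any other $u$, bisection on $[0,2/r]$ gives an upper bound on $\|u\|_K$ with error at most $\delta^2/(2n)$, which we substitute in the definition of $H$. One evaluation of $\tilde H$ takes $O(\log L)$ queries, and
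\[
H\le\tilde H\le H+\delta^2\,.
\]
For $k=0,\dots,L$, define
\[
\Phi_k(u)=(L+1)|u|^2+\frac kL H(u)\,,\qquad \tilde\Phi_k(u)=(L+1)|u|^2+\frac kL\tilde H(u)\,.
\]
Let $\nu_k$ be the distribution on $\mathsf{U}=B(0,3)$ with density proportional to $f_k=\exp(-\tilde\Phi_k)$. These distributions are defined through $\tilde H$, so the approximation causes no bias. The function $\Phi_k$ is used only in the analysis. The ratio $f_{k-1}/f_k$ is the same at every stage:
\begin{equation}
\label{eq:w}
w=\exp(\tilde H/L)\in[1,3]\,,\qquad |w(u)-w(v)|\le12|u-v|+3\delta^2/L\,.
\end{equation}

\subsection{A list coupling for Barker's random walk}

Fix $k$ and drop it from $\Phi_k$ and $\tilde\Phi_k$. Let $\chi(t)=1/(1+e^t)$, and for a unit vector $\xi$ put
\[
\tilde t_u(\xi)=\tilde\Phi(u+\delta\xi)-\tilde\Phi(u)\,,\qquad
a_u(\xi)=\chi\big(\tilde t_u(\xi)\big)\,\mathbb{I}\{u+\delta\xi\in\mathsf{U}\}\,.
\]
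The kernel $P_k$ draws $\xi$ uniformly from the unit sphere and moves from $u$ to $u+\delta\xi$ with probability $a_u(\xi)$. This is Barker's algorithm with a symmetric proposal, so it is $\nu_k$-reversible.

\cite{bubley:1998} used a coupling of Metropolis random walks to prove rapid mixing for convex bodies. We need the stronger property \eqref{eq:contract}. Barker's rule is convenient for this because $\chi$ is smooth at zero:
\begin{equation}
\label{eq:chi}
|\chi'|\le\frac14\,,\qquad \left|\chi(t)-\frac12+\frac t4\right|\le\frac{|t|^3}{48}\,.
\end{equation}

Given $u,v\in\mathsf{U}$, let $\Delta=u-v$, and let $\mathbf{e}=\Delta/|\Delta|$, or a fixed unit vector if $\Delta=0$. Let $\mathsf{R}=I-2\mathbf{e}\mathbf{e}^{\top}$ be the reflection that reverses $\mathbf{e}$. Draw a uniformly random orthonormal basis $o_1,\dots,o_n$, and form the $4n$ directions
\[
\Xi=(\pm o_j,\;\pm\mathsf{R}o_j\;:\;j=1,\dots,n)\,.
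\]
Write $\langle\cdot\rangle$ for the average over $\xi\in\Xi$. Each of these directions is uniformly distributed on the sphere. For every basis, $\Xi$ is invariant under $\mathsf{R}$, and
\begin{equation}
\label{eq:frame}
\langle\xi\rangle=0\,,\qquad \langle(\xi\cdot z)^2\rangle=|z|^2/n\quad\text{for all } z\in\R^n\,.
\end{equation}
The two chains select the same $\xi$ uniformly from $\Xi$, and use the same uniform variable to decide whether to accept it. Given $\xi$, both move with probability $\min\{a_u,a_v\}$, only the one with the larger acceptance probability moves with probability $|a_u-a_v|$, and otherwise neither moves. This defines a list coupling of $P_k$ with at most $12n$ entries.

The distance contracts away from the boundary of $\mathsf{U}$. To account for the boundary, let
\[
\Psi(u)=\exp\{\theta(|u|^2-6)\}=\delta^{\,6-|u|^2}\,,\qquad \rho(u,v)=|u-v|^2+\Psi(u)+\Psi(v)\,.
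\]

\begin{lemma}
\label{lem:contract}
For every $k$, this list coupling satisfies \eqref{eq:contract} with $\kappa$ and $b$ as in \eqref{eq:constants}.
\end{lemma}

\begin{proof}
Fix $u$, $v$ and the basis. In this proof, $\E$ denotes the finite weighted sum over the list, and $(u',v')$ is the selected entry. Let
\[
t_u(\xi)=\Phi(u+\delta\xi)-\Phi(u)\,,\qquad z(\xi)=|u+\delta\xi|^2-|u|^2=2\delta\,\xi\cdot u+\delta^2\,.
\]
Since $|u|\le3$ and $H$ is $4L$-Lipschitz,
\begin{equation}
\label{eq:sizes}
|z|\le7\delta\,,\qquad |\tilde t_u-t_u|\le\delta^2\,,\qquad |\tilde t_u|\le12L\delta\le1\,,
\end{equation}
and the same bounds hold at $v$.

\emph{Step 1: the distance.} The difference $u'-v'$ equals $\Delta\pm\delta\xi$ when exactly one chain moves, and $\Delta$ otherwise. Hence, using $|\Delta|\le6$,
\begin{equation}
\label{eq:distance}
\E|u'-v'|^2-|\Delta|^2=\left\langle2\delta(\xi\cdot\Delta)(a_u-a_v)+\delta^2|a_u-a_v|\right\rangle\le13\delta\,.
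\end{equation}
Suppose now that $|u|,|v|\le3-\delta$, so that no proposal leaves $\mathsf{U}$. By \eqref{eq:chi} and \eqref{eq:sizes}, $|a_u-a_v|\le6L\delta$ and
\[
\left|a_u-\frac12+\frac{t_u}{4}\right|\le\frac{\delta^2}{4}+36L^3\delta^3\le\delta^2\,,
\]
and likewise at $v$. Substituting in \eqref{eq:distance},
\begin{equation}
\label{eq:linear}
\E|u'-v'|^2-|\Delta|^2\le-\frac\delta2\left\langle(\xi\cdot\Delta)(t_u-t_v)\right\rangle+(24+6L)\delta^3\,.
\end{equation}
Write $\Phi(u)=|u|^2+W(u)$. The function $W$ is a convex combination of $L|u|^2$ and \eqref{eq:max}, and so is convex. With $G(\zeta)=W(u+\zeta)-W(v+\zeta)$,
\[
t_u(\xi)-t_v(\xi)=2\delta\,\xi\cdot\Delta+G(\delta\xi)-G(0)\,.
\]
Decompose $\xi=\xi_\perp+s\mathbf{e}$ with $\xi_\perp\cdot\mathbf{e}=0$, so that $\mathsf{R}\xi=\xi_\perp-s\mathbf{e}$. Since $u=v+|\Delta|\mathbf{e}$, the function $t\mapsto G(\delta\xi_\perp+t\mathbf{e})$ is an increment of a convex function of one variable over an interval of fixed length. It is therefore nondecreasing, and
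\[
(\xi\cdot\Delta)\,G(\delta\xi)+(\mathsf{R}\xi\cdot\Delta)\,G(\delta\mathsf{R}\xi)
=s|\Delta|\left\{G(\delta\xi_\perp+\delta s\mathbf{e})-G(\delta\xi_\perp-\delta s\mathbf{e})\right\}\ge0\,.
\]
As $\Xi$ is invariant under $\mathsf{R}$, we get $\langle(\xi\cdot\Delta)G(\delta\xi)\rangle\ge0$. By \eqref{eq:frame}, $\langle(\xi\cdot\Delta)(t_u-t_v)\rangle\ge2\delta|\Delta|^2/n$. Thus \eqref{eq:linear} gives
\begin{equation}
\label{eq:interior}
\E|u'-v'|^2\le(1-\kappa)|\Delta|^2+7L\delta^3\qquad\text{if } |u|,|v|\le3-\delta\,.
\end{equation}

\emph{Step 2: the boundary term.} We show that, for every $u\in\mathsf{U}$,
\begin{equation}
\label{eq:drift}
\E\Psi(u')\le(1-2\kappa)\Psi(u)+\delta^3\,.
\end{equation}
A proposal that leaves $\mathsf{U}$ has $z>0$, so $a_u(e^{\theta z}-1)\le\chi(\tilde t_u)(e^{\theta z}-1)$ for all $\xi$. Also $|\theta z|\le1$, so $e^{\theta z}-1\le\theta z+\theta^2z^2$. Since $\langle z\rangle=\delta^2$,
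\begin{equation}
\label{eq:bracket}
\frac{\E\Psi(u')}{\Psi(u)}-1=\left\langle a_u(e^{\theta z}-1)\right\rangle
\le\theta\left[\frac{\delta^2}{2}+\left\langle\left\{\chi(\tilde t_u)-\tfrac12\right\}z\right\rangle+\theta\langle z^2\rangle\right].
\end{equation}

If $|u|\ge2$, then $\tilde H$ vanishes at $u$ and at every proposal, so $\tilde t_u=(L+1)z$. By \eqref{eq:chi}, $\{\chi(t)-1/2\}t\le-t^2/5$ for $|t|\le1$, and hence $\{\chi(\tilde t_u)-1/2\}z\le-Lz^2/5$. By \eqref{eq:frame}, $\langle z^2\rangle\ge16\delta^2/n$. As $\theta\le L/10$, the bracket in \eqref{eq:bracket} is at most
\[
\frac{\delta^2}{2}-\frac{L}{10}\cdot\frac{16\delta^2}{n}\le-2\kappa\,.
\]
Since $\theta\ge1$, \eqref{eq:drift} follows.

If $|u|<2$, then $\Psi(u)\le\delta^2$. By \eqref{eq:sizes}, the bracket is at most $(1/2+21L+49\theta)\delta^2\le26L\delta^2$. Therefore
\[
\E\Psi(u')-(1-2\kappa)\Psi(u)\le\delta^2\left(2\kappa+26\theta L\delta^2\right)\le3L^2\delta^4\le\delta^3\,.
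\]
This proves \eqref{eq:drift}, and the same argument applies to $v$.

\emph{Step 3: combining the bounds.} If $|u|,|v|\le3-\delta$, then \eqref{eq:interior} and \eqref{eq:drift} give
\[
\E\rho(u',v')\le(1-\kappa)\rho(u,v)+(7L+2)\delta^3\le(1-\kappa)\rho(u,v)+\kappa b\,,
\]
because $\kappa b=8L\delta^3$. Otherwise one of $|u|^2,|v|^2$ exceeds $8$, so $\kappa\{\Psi(u)+\Psi(v)\}\ge\kappa\delta^{-2}=1/n$. Then \eqref{eq:distance} and \eqref{eq:drift} give
\[
\E\rho(u',v')-(1-\kappa)\rho(u,v)\le36\kappa+13\delta+2\delta^3-\frac1n\le0\,.\qedhere
\]
\end{proof}

\subsection{The sampler}

Let $T=\lceil4\theta/\kappa\rceil$. Algorithm~\ref{alg:sampler} makes one attempt.

\begin{algorithm}[h]
\caption{Exact uniform sampler for $K$}\label{alg:sampler}
\begin{algorithmic}[1]
\State Draw $u\sim N\left(0,\,I/(2L+2)\right)$. If $|u|>3$, output \fail\ and stop
\For {$k=1,\dots,L$}
\State Update $u$ by Algorithm~\ref{alg:step}, with $Q=P_k^T$, $\eta=1/L$, and $D_u$ from Algorithm~\ref{alg:tilt} with $v_0=0$
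\State If that step fails, output \fail\ and stop
\EndFor
\State output $u$ with probability $e^{|u|^2-1}\,\mathbb{I}\{u\in K\}$, and otherwise output \fail
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the hypotheses of Theorem~\ref{thm:tilt}. Lemma~\ref{lem:contract} gives \eqref{eq:contract}. Since $\sup\rho\le36+2\delta^{-3}\le3\delta^{-3}$ and $(1-\kappa)^T\le\delta^4$, we have $(1-\kappa)^T\sup\rho\le3\delta\le b$. By \eqref{eq:w} and $3\delta^2/L\le\sqrt b$, we may take $\ell=13$. As $b=8\cdot10^{-5}/L^2$,
\[
|D_u|\le39\sqrt b\le\frac{1}{2L}\,.
\]
Thus \eqref{eq:D} holds at every stage with $\eta=1/L$.

Step 1 of Algorithm~\ref{alg:sampler} succeeds with probability at least $1/2$ by Markov's inequality, and then $u\sim\nu_0$. By Theorem~\ref{thm:step} and induction, the loop is completed with conditional probability at least $(1+1/L)^{-L}\ge1/e$, and then $u\sim\nu_L$.

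On $K$ we have $\tilde\Phi_L(u)=|u|^2+L$, so $f_L(u)e^{|u|^2-1}=e^{-L-1}$ there. The final step therefore returns an exactly uniform point when it succeeds. By \eqref{eq:max}, $\tilde\Phi_L\ge V+L$, and so
\[
\int_{\mathsf{U}} f_L\le e^{-L}\int_{\R^n}e^{-V}=e^{-L}\vol(K)\int_0^\infty e^{-t}\left(1+\frac{t}{2n}\right)^ndt\le2e^{-L}\vol(K)\,.
\]
The final step thus succeeds with probability at least $1/(2e)$, and the whole attempt with probability at least $1/(4e^2)>1/30$. It suffices to make $\lceil30\log(1/\varepsilon)\rceil$ attempts.

An attempt has $L$ stages of $T=O(n^3L^6\log L)$ steps each. In either branch, a step uses $O(n)$ evaluations of $\tilde H$ and at most one random basis, which costs $O(n^3)$ operations by Gram-Schmidt. An attempt therefore makes $O(n^4L^7\log^2L)$ queries. In the original scale $L=O(nR/r)$, which proves (a).

For (b) we use the following result of \citet[Chapter 4]{gls:1988}. Given a membership oracle for a closed convex body and concentric inner and outer balls, a deterministic algorithm with running time polynomial in $n$ and $\log(R/r)$ finds an invertible affine map that places the body between concentric balls whose radii have ratio at most $(n+1)\sqrt n$. The oracle may answer arbitrarily on the boundary, so the result applies to the closure of $K$. After halving the inner radius, it applies to $K$ itself. Run (a) on the image and map the output back. Affine maps preserve uniformity.
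\end{proof}

\subsection{Log-concave densities}

Let $g:\R^m\to[0,\infty)$ be Borel and log-concave, and suppose it can be evaluated. We call $g$ \emph{$A$-bounded} if a point $u_0$ and a number $A\ge1$ are known with
\begin{equation}
\label{eq:bounded}
A^{-1}\,\mathbb{I}\{|u-u_0|\le A^{-1}\}\le g(u)\le A\,e^{-|u-u_0|/A}\qquad\text{for all } u\,.
\end{equation}
The cost below depends on $A$ only through its logarithm, so these bounds may be exponentially loose.

\begin{theorem}
\label{thm:logconcave}
Let $g$ be log-concave and $A$-bounded, and let $n=m+1$. There is a convex body $K_g\subset\R^n$ with $R/r\le8nA^4$ and $\vol(K_g)=n^{-1}\int g$, whose membership oracle uses one evaluation of $g$. Moreover, for $0<\varepsilon\le1/2$, the density proportional to $g$ has an exact sampler with success probability at least $1-\varepsilon$ and deadline polynomial in $m$, $\log A$ and $\log(1/\varepsilon)$.
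\end{theorem}

\begin{proof}
We use the ratio-of-uniforms transformation \citep{kinderman:1977,leydold:2000}. Take $u_0=0$, and let
\[
K_g=\{(z,t)\in\R^m\times(0,\infty):t^n\le g(z/t)\}\,.
\]
The function $\psi=g^{-1/n}$ is convex, with values in $(0,\infty]$. Hence so is its perspective $t\psi(z/t)$, and $K_g$ is a sublevel set of the latter. Substituting $z=tu$, with Jacobian $t^m$, gives
\[
\vol\{(z,t)\in K_g:z/t\in E\}=\frac1n\int_Eg(u)\,du\,.
\]
This gives the volume, and shows that $z/t$ has density proportional to $g$ when $(z,t)$ is uniform on $K_g$.

By the lower bound in \eqref{eq:bounded}, $K_g$ contains $\{0<t\le1/A,\ |z|\le t/A\}$, and hence the ball of radius $1/(4A^2)$ about $(0,1/(2A))$. By the upper bound, a point $(tu,t)\in K_g$ has $t\le A$ and $|tu|\le A|u|e^{-|u|/(nA)}\le nA^2$. So $K_g$ lies in the concentric ball of radius $2nA^2$. Now apply Theorem~\ref{thm:main}(b).
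\end{proof}

\section{Acceptance probabilities with a deadline}
\label{sec:accept}

Consider a target of the form
\begin{equation}
\label{eq:target}
\pi(x)\propto h(x)\,\frac{\vol(K_x)}{\vol(M_x)}\,,
\end{equation}
where $h$ and $q$ can be evaluated and $K_x$, $M_x$ are convex bodies. Either body may be absent. By Theorem~\ref{thm:logconcave}, either volume may be replaced by the integral of an $A$-bounded log-concave function. The numerator covers marginal likelihoods and the denominator covers constrained priors. Fix $x,y$ with $\pi(x)q(x,y)>0$ and $\pi(y)q(y,x)>0$. All other moves are rejected.

We express each volume as a product, as in \cite{dfk:1991}. For a convex body $K\subset\R^n$, let $K^{(j)}=K\cap B(u_0,2^{j/n}r)$. Dilating $K^{(j-1)}$ about $u_0$ by $2^{1/n}$ covers $K^{(j)}$. Hence
\[
\frac{1}{\vol(K)}=\frac{1}{\vol B(u_0,r)}\prod_{j=1}^{\lceil n\log_2(R/r)\rceil}p_j\,,\qquad p_j=\frac{\vol K^{(j-1)}}{\vol K^{(j)}}\in[1/2,1]\,.
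\]
To flip a $p_j$ coin, run the sampler of Theorem~\ref{thm:main}(b) on $K^{(j)}$ and test whether its output lies in $K^{(j-1)}$. The flip may fail, but it has exactly the right law given that it does not.

Let $I_x$ index the factors arising from $M_x$ and $K_y$, and let $I_y$ be a disjoint set indexing those from $M_y$ and $K_x$. Then
\begin{equation}
\label{eq:factors}
\pi(x)q(x,y)=\gamma\,c_x\prod_{j\in I_x}p_j\,,\qquad \pi(y)q(y,x)=\gamma\,c_y\prod_{j\in I_y}p_j\,,
\end{equation}
where $c_x,c_y$ are known and the unknown factor $\gamma\propto\vol(K_x)\vol(K_y)$ is common to both. Put $J=\max\{|I_x|,|I_y|,1\}$ and $N=\lceil4J/\varepsilon^2\rceil$. Algorithm~\ref{alg:accept} applies, to each factor, the size-biasing device used in pseudo-marginal kernels for approximate Bayesian computation \citep[see][]{andrieu:2009,lee:2014}.

\begin{algorithm}[h]
\caption{Accept-reject step for the move from $x$ to $y$}\label{alg:accept}
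\begin{algorithmic}[1]
\State For each $j\in I_x\cup I_y$, make $N$ flips of the $p_j$ coin, each failing with probability at most $\varepsilon/(4JN)$
\State If any flip fails, output $0$ and stop
\State Let $S_j$ be the number of heads, and $S_j'$ one plus the number of heads in the first $N-1$ flips
\State output $1$ with probability $\min\left\{1,\dfrac{c_y\prod_{j\in I_y}(S_j/N)}{c_x\prod_{j\in I_x}(S_j'/N)}\right\}$, and otherwise output $0$
\end{algorithmic}
\end{algorithm}

Let $\alpha_\varepsilon(x,y)$ be the probability of output $1$. Let $P_\varepsilon$ be the resulting Markov kernel and $P_{\text{MH}}$ the Metropolis-Hastings kernel with the same proposal. Write $\var(F,P)$ for the asymptotic variance of ergodic averages of $F\in L^2(\pi)$ under $P$.

\begin{theorem}
\label{thm:accept}
Let $\pi$ have the form \eqref{eq:target} and let $0<\varepsilon\le1/2$. Then $\alpha_\varepsilon$ satisfies \eqref{eq:balance}, and
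\[
(1-\varepsilon)\,\alpha_{\textup{MH}}(x,y)\le\alpha_\varepsilon(x,y)\le\alpha_{\textup{MH}}(x,y)\,.
\]
Consequently,
\[
\var(F,P_\varepsilon)\le\frac{1}{1-\varepsilon}\var(F,P_{\textup{MH}})+\frac{\varepsilon}{1-\varepsilon}\Var_\pi(F)\,.
\]
If the bodies at $x$ and $y$ have dimension at most $n$ and $R/r\le\Gamma$, then every execution of Algorithm~\ref{alg:accept} takes a number of operations polynomial in $n$, $\log\Gamma$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
The forward and reverse moves make the same calls to the sampler. So the probability $s$ that no call fails is symmetric in $x$ and $y$, and $s\ge1-\varepsilon/2$ because there are at most $2JN$ calls. Given no failure, the $S_j$ are independent Binomial$(N,p_j)$ variables, and
\begin{equation}
\label{eq:sizebias}
\Pr(S_j'=i)=\frac{i}{Np_j}\Pr(S_j=i)\,.
\end{equation}
Let $W_x=\prod_{j\in I_x}S_j/(Np_j)$ and define $W_y$ similarly. These are independent with mean one. By \eqref{eq:sizebias}, replacing $S_j$ with $S_j'$ for $j\in I_x$ amounts to weighting by $W_x$. With \eqref{eq:factors}, this yields
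\begin{equation}
\label{eq:flow}
\pi(x)q(x,y)\,\alpha_\varepsilon(x,y)=s\,\E\min\left\{\pi(x)q(x,y)W_x,\;\pi(y)q(y,x)W_y\right\}.
\end{equation}
The right side is symmetric, which proves \eqref{eq:balance}. Jensen's inequality gives $\alpha_\varepsilon\le\alpha_{\text{MH}}$.

Since $p_j\ge1/2$, each of $W_x,W_y$ has variance at most $(1+1/N)^J-1\le2J/N$. Hence
\[
\E\min\{W_x,W_y\}=1-\tfrac12\E|W_x-W_y|\ge1-\sqrt{J/N}\ge1-\varepsilon/2\,.
\]
Then \eqref{eq:flow} gives $\alpha_\varepsilon\ge(1-\varepsilon/2)^2\alpha_{\text{MH}}\ge(1-\varepsilon)\alpha_{\text{MH}}$.

Thus $P_\varepsilon$ dominates the lazy kernel $(1-\varepsilon)P_{\text{MH}}+\varepsilon I$ off the diagonal, and has no larger asymptotic variance \citep{peskun:1973,tierney:1998}. The asymptotic variance of that lazy kernel is the stated bound \citep[Corollary 1]{latu:2013}. The cost follows from Theorem~\ref{thm:main}(b) and $J=O(n\log(2\Gamma))$.
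\end{proof}

Algorithm~\ref{alg:accept} also supplies efficient coins for the factories of Section~\ref{sec:deadlines}. Take $\varepsilon=1/2$, $c_x=c_y=1$, $p_y=\alpha_\varepsilon(x,y)$ and $p_x=\alpha_\varepsilon(y,x)$. By \eqref{eq:balance}, $p_y/p_x$ is the Hastings ratio. One of the two Metropolis-Hastings probabilities equals one, so $p_x+p_y\ge1/2$. The two-coin algorithm then simulates $\alpha_{\text{B}}(x,y)$ exactly, in a geometric number of loops with mean at most four. By \eqref{eq:portkey}, its portkey version satisfies
\[
\alpha_{(\beta)}(x,y)\ge\left(1+\frac{4(1-\beta)}{\beta}\right)^{-1}\alpha_{\text{B}}(x,y)
\]
in every dimension and for every proposal.

\section{Examples}
\label{sec:examples}

\subsection{Bayesian correlation estimation}
\label{sub:corr}

For $z\in\R^m$ with $m=p(p-1)/2$, let $\Sigma(z)$ be the symmetric $p\times p$ matrix with unit diagonal and off-diagonal entries $z$. The prior of \cite{liechty:2004} has density proportional to
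\[
g_{\mu,\sigma}(z)=\exp\left\{-\frac{|z-\mu\mathbf{1}|^2}{2\sigma^2}\right\}\mathbb{I}\{\Sigma(z)\text{ is positive-definite}\}\,.
\]
The full conditional density of $(\mu,\sigma^2)$ is a tractable function divided by $\int g_{\mu,\sigma}$.

The coin of \cite{vats:2022} draws independent normal entries truncated to $[-1,1]$, and succeeds if the resulting matrix is positive-definite. Let $\tau<1$ be its success probability for $p=3$. Disjoint diagonal blocks are independent, so in general it succeeds with probability at most $\tau^{\lfloor p/3\rfloor}$. For fixed current and proposed hyperparameters, the two-coin algorithm therefore needs exponentially many loops on average.

The function $g_{\mu,\sigma}$ is log-concave, is at most one, and is supported in $B(0,\sqrt m)$. If $|z|\le1/2$, then $\Sigma(z)-I$ has operator norm at most $\sqrt2|z|<1$, so $\Sigma(z)$ is positive-definite. Hence \eqref{eq:bounded} holds with $u_0=0$ and
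\[
A=3p\exp\left\{\frac{m(1+|\mu|)^2}{2\sigma^2}\right\}.
\]
Theorem~\ref{thm:accept} gives an exact update of $(\mu,\sigma^2)$. Its deadline is polynomial in $p$, $1/\varepsilon$, and the current and proposed values of $(1+|\mu|)/\sigma$.

\subsection{The Bayesian graphical lasso}

With element-wise penalties $\lambda_{ij}>0$, the prior of \cite{wang:2012} on a $p\times p$ precision matrix $\Omega=(\omega_{ij})$ has density proportional to the log-concave function
\[
g_\lambda(\omega)=\exp\left\{-\sum_{i<j}\lambda_{ij}|\omega_{ij}|-\frac12\sum_i\lambda_{ii}\omega_{ii}\right\}\mathbb{I}\{\Omega\text{ is positive-definite}\}\,,
\]
where $\omega=(\omega_{ij})_{i\le j}$. Under any tractable hyperprior, the full conditional density of $\lambda$ is a tractable function divided by $\int g_\lambda$.

Rescaling $\omega$ changes the integral by a known factor, so assume $\lambda_{\max}=1$. Let $u_0$ correspond to the identity matrix. If $|\omega-u_0|\le1/2$, then $\Omega$ is positive-definite and $\sum_{i\le j}|\omega_{ij}|\le2p$, so $g_\lambda(\omega)\ge e^{-2p}$. For all $\omega$,
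\[
g_\lambda(\omega)\le e^{-\lambda_{\min}|\omega|/2}\le e^{\sqrt p/2}\,e^{-\lambda_{\min}|\omega-u_0|/2}\,.
\]
Thus \eqref{eq:bounded} holds with $A=e^{2p}\lambda_{\max}/\lambda_{\min}$. All $p(p+1)/2$ penalties can be updated jointly and exactly, with a deadline polynomial in $p$, $1/\varepsilon$, and the current and proposed values of $\log(\lambda_{\max}/\lambda_{\min})$.

\subsection{Logistic models with Gaussian random effects}

For $k$ binary observations and $m$ standardised Gaussian random effects, the marginal likelihood of a parameter $x$ is proportional to the integral of
\[
g_x(u)=e^{-|u|^2/2}\prod_{i=1}^k\chi\left(a_i(x)+b_i(x)\cdot u\right),
\]
where $a_i$ and $b_i$ are known. With crossed or spatial effects, this integral generally does not factorise. The integrand is log-concave, and $e^{-|t|}/2\le\chi(t)\le1$ shows that \eqref{eq:bounded} holds with $u_0=0$ and
\[
\log A=1+\sum_{i=1}^k\left(1+|a_i(x)|+|b_i(x)|\right).
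\]
Theorem~\ref{thm:accept} gives an exact chain on $x$ alone. Each accept-reject step has a deadline polynomial in $m$, $1/\varepsilon$, and the current and proposed values of $\log A$.

\section{Discussion}
\label{sec:discussion}

For convex bodies given by a membership oracle and bounding balls, exact sampling is compatible with a polynomial deadline, provided the sampler may report failure. Within MCMC a failure is a rejection, and it preserves reversibility when it is equally likely for a move and its reverse. This is the principle behind the portkey of \cite{vats:2022}. Theorem~\ref{thm:necessary} shows that acceptance probabilities depending on more than the Hastings ratio are unavoidable under a deadline. Theorem~\ref{thm:accept} shows that, for targets of the form \eqref{eq:target}, they can come within a factor $1-\varepsilon$ of Metropolis-Hastings at polynomial cost.

The results have three main limitations. The exponents and constants in Theorem~\ref{thm:main} are far too large for practical use, and we report no experiments. The deadline counts exact real-number operations, and in MCMC it depends on the bounds available at the two contested points. Finally, Theorem~\ref{thm:accept} compares our chain with the ideal Metropolis-Hastings chain, and does not assert that the latter mixes quickly.

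Theorems~\ref{thm:step} and~\ref{thm:tilt} apply to any annealing path with a suitable list coupling. Much of the cost above comes from the tiny steps that Lemma~\ref{lem:contract} needs for an arbitrary convex body. Whether an exact sampler with a deadline can match the query complexity of the best approximate samplers remains open.

\singlespacing
\end{document}
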